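# White Noise Cannot Be Removed from Entanglement or Nonlocality without Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximal correlation limits what distant parties can generate by local operations from arbitrarily many copies of a state, but it gives no bound once they share randomness. We show that white noise is irreversible even with shared randomness. If $R$ is any entangled finite-dimensional state or any nonlocal quantum box, of any number of parties, then no number of copies of a mixture of $R$ with white noise yields $R$ with vanishing error. Further quantum resources do not help, unless they yield $R$ by themselves. Without further resources, the result also holds for all nonlocal bipartite no-signalling boxes. In particular, no nonlocal isotropic box can be distilled, which settles the range left open by Beigi and Gohari. We also introduce a variant of maximal correlation that vanishes exactly on separable states. With it we show that the boxes whose CHSH value cannot be increased fill a neighbourhood of every isotropic box with value strictly between $2$ and $2\sqrt2$, and that their share of the boxes of a given value tends to one as that value decreases to $2$.

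## I. Introduction

Suppose that several parties want to share an entangled state $R$, but their source produces only
$$R_\epsilon=(1-\epsilon)R+\epsilon U,$$
where $U$ is maximally mixed. They may use any number of copies of $R_\epsilon$, apply local operations and share randomness, but they cannot communicate. Can they recover $R$? The same question arises when $R$ is a nonlocal box and $U$ is the box with uniform outputs.

For two parties without shared randomness, a natural tool is maximal correlation $\mu$, which Beigi [1] extended to quantum states. Like its classical counterpart [2], it is unchanged by taking copies and does not increase under local operations. One shared random bit, however, raises it to its maximum. Beigi [3] later removed this defect by minimizing over convex decompositions of the state, and obtained bounds on conversions between isotropic states. For dephased EPR pairs, Dukaric and Wolf [5], building on Ambainis and Yang [4], showed that keeping one pair gives the best fidelity.

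For boxes the situation is delicate, because local processing can increase the violation of a Bell inequality [6, 7]. The central test case is the isotropic box, a Popescu–Rohrlich (PR) box mixed with white noise. Its CHSH value has long been conjectured to be impossible to increase (see [9]). Short [8] proved this for two copies, and [5] limits the possible gain in the quantum range. Beigi and Gohari [10] proved it for any number of copies without shared randomness. With shared randomness they proved it for CHSH values at least $2\sqrt2$, leaving open the values that quantum mechanics attains below its maximum.

The main contribution of this paper is a negative answer to the opening question for every entangled state and every nonlocal quantum box (Theorem 4), and for every nonlocal bipartite no-signalling box (Theorem 6). The proof does not evaluate any measure. It shows that the set of achievable outputs depends continuously on a noise parameter, uniformly in the number of copies, and then applies the intermediate value theorem. In the second half of the paper we construct a measure that can be evaluated in the basic examples, and use it to show that boxes with undistillable CHSH violation have positive volume.

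## II. Continuity in the noise

Fix the number $k\ge2$ of parties. An *object* is either a $k$-partite state on finite-dimensional registers or a *quantum box*. The latter is a conditional distribution $P(a_1,\dots,a_k|x_1,\dots,x_k)$ on finite alphabets that is a limit of distributions obtained by local measurements on such states. The *type* of an object is its list of dimensions or alphabets. The objects of one type form a compact convex subset of a finite-dimensional affine space, namely the hermitian operators of trace one or the normalized no-signalling arrays.

A *protocol* uses finitely many objects as resources, together with shared randomness and no communication. Each party applies local quantum operations. It may also query its end of each box once, choosing the order and the inputs according to what it has seen so far. A protocol from boxes to a box is called a *wiring*. The output of a protocol is affine in each resource separately.

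For a family $\mathcal F$ of objects, we write $\mathcal F\to S$ if $S$ is a limit of outputs of protocols whose resources are copies of members of $\mathcal F$. The objects of a given type obtained in this way form a compact convex set. The relation is transitive, because protocols compose and each protocol depends continuously on its finitely many resources. We call $S$ *classical* if $\emptyset\to S$. Thus the classical objects are the fully separable states and the local boxes.

Let $\rho$ be a $k$-partite state with marginals $\rho_1,\dots,\rho_k$. For $0\le w\le1$ define
$$\rho^{(w)}=(T_1\otimes\cdots\otimes T_k)(\rho),\qquad T_j(M)=wM+(1-w)\operatorname{tr}(M)\rho_j .$$
Then $\rho^{(1)}=\rho$, while $\rho^{(0)}$ is a product state.

**Lemma 1.** *Fix a protocol whose resources are $n$ copies of $\rho^{(w)}$ and some other fixed objects, and let $S(w)$ be its output. For $0\le w\le w'<1$, every entry of $S(w')-S(w)$ has absolute value at most*
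$$k\,\frac{w'-w}{1-w'} .$$

The bound does not depend on $n$, on the protocol or on the other resources. The proof uses the orthogonal decomposition behind the tensorization of maximal correlation [1, 2], which also underlies the smoothing of strategies in [11].

**Proof.** By convexity we may fix the shared randomness. By continuity we may assume that each resource box comes from measurements on a finite-dimensional state. Let $\omega$ be the joint state of all resources other than the copies of $\rho^{(w)}$. An entry of $S(w)$ is then the expectation of a product $X_1\otimes\cdots\otimes X_k$ in the state $(\rho^{(w)})^{\otimes n}\otimes\omega$. Here $X_j$ is either a measurement operator of party $j$ or the image of a matrix unit under the adjoint of its channel. In both cases $\|X_j\|_\infty\le1$.

Put $\Omega=\rho^{\otimes n}\otimes\omega$ and $K_{j,w}=(T_j^*)^{\otimes n}\otimes\mathrm{id}$. The entry equals
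$$\operatorname{tr}\big[\Omega\;K_{1,w}(X_1)\otimes\cdots\otimes K_{k,w}(X_k)\big].\tag{1}$$
Each $K_{j,w}$ is unital and completely positive, so all factors in (1) are contractions.

The marginal of party $j$ is $\Omega_j=\rho_j^{\otimes n}\otimes\omega_j$. Equip the operators of this party with the semi-inner product $\operatorname{tr}(\Omega_jXY^\dagger)$, and denote its seminorm by $\|\cdot\|_j$. Let $\mathcal V_m$ be spanned by the tensor products in which $m$ of the first $n$ factors have mean zero in $\rho_j$ and the other $n-m$ equal $I$. The spaces $\mathcal V_0,\dots,\mathcal V_n$ are orthogonal and span all operators. Since $T_j^*(X)=wX+(1-w)\operatorname{tr}(\rho_jX)I$, the map $K_{j,w}$ acts on $\mathcal V_m$ as multiplication by $w^m$. Hence $D_j=K_{j,w'}(X_j)-K_{j,w}(X_j)$ satisfies
$$\|D_j\|_j\le\sup_{m\ge1}\,(w'^m-w^m)\le(w'-w)\sup_{m\ge1}\,m\,w'^{\,m-1}\le\frac{w'-w}{1-w'} .$$
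The last step uses $mw'^{\,m-1}\le1+w'+\dots+w'^{\,m-1}$.

Now change $w$ to $w'$ in (1), one party at a time. Each step adds a term $\operatorname{tr}[\Omega\,(D_j\otimes Z)]$, where $Z$ is a contraction on the registers of the other parties. By the Cauchy–Schwarz inequality its absolute value is at most $\|D_j\|_j$. $\square$

Let $g$ be a continuous real function on the objects of one type, such as a fidelity or the value of a Bell expression. We write
$$g[\mathcal F]=\max\{g(S):\ \mathcal F\to S\}.$$
The next theorem says that at every level of $g$ there is an object that cannot be improved.

**Theorem 2.** *Let $\mathcal F$ be any family of objects, and let $g[\mathcal F]\le v<\max g$. Then there is an object $S$ with*
$$g(S)=g[\mathcal F\cup\{S\}]=v .$$

**Proof.** Choose a finite-dimensional state $\rho$, one copy of which yields an object with $g>v$. Define
$$\mathcal K_w=\{S:\ \mathcal F\cup\{\rho^{(w)}\}\to S\},\qquad f(w)=\max_{S\in\mathcal K_w}g(S),$$
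where $S$ ranges over the given type. By Lemma 1, $\mathcal K_w$ is continuous in Hausdorff distance on $[0,1)$. As $g$ is uniformly continuous, $f$ is continuous on $[0,1)$.

Since $\rho^{(0)}$ is a product state, $f(0)=g[\mathcal F]\le v$. Since $\rho^{(w)}$ tends to $\rho$, we have $f(w)>v$ for $w$ close to $1$. So $f(w)=v$ for some $w$. Let $S\in\mathcal K_w$ attain this value. By transitivity, every object of the given type obtained from $\mathcal F\cup\{S\}$ lies in $\mathcal K_w$. $\square$

**Corollary 3.** *Let $R$ be an object and $v$ a real number. Suppose that $\mathcal F\cup\{S\}\to R$ for every object $S$ with $g(S)>v$. Then*
$$g[\mathcal F\cup\{R\}]\le\max\{v,\ g[\mathcal F]\}.$$

**Proof.** Otherwise choose $v'$ strictly between the two sides. Theorem 2 gives an object $S$ with $g(S)=g[\mathcal F\cup\{S\}]=v'>v$. Then $\mathcal F\cup\{S\}\to R$, so $g[\mathcal F\cup\{R\}]\le v'$, a contradiction. $\square$

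## III. Noise cannot be removed

Fix a type and a norm on the space containing its objects. We call $U$ an *interior noise of radius* $r>0$ if every point of the affine space within distance $r$ of $U$ is classical. The maximally mixed state and the uniform box have this property for some $r>0$ [12, 13]. For a bipartite system of total dimension $D$ with the Hilbert–Schmidt norm, the maximally mixed state has radius $1/\sqrt{D(D-1)}$ [14]. Let
$$\operatorname{err}(R,\mathcal F)=\min\{\|S-R\|:\ \mathcal F\to S\}.$$
The following is the main result of the paper.

**Theorem 4.** *Let $R$ be an object, let $U$ be an interior noise of radius $r$, and let $R_\epsilon=(1-\epsilon)R+\epsilon U$ with $0<\epsilon<1$. For every family $\mathcal F$ of objects,*
$$\operatorname{err}(R,\mathcal F\cup\{R_\epsilon\})\ \ge\ \min\Big\{\operatorname{err}(R,\mathcal F),\ \frac{\epsilon r}{1-\epsilon}\Big\}.$$
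*In particular, $\mathcal F\cup\{R_\epsilon\}\to R$ holds only if $\mathcal F\to R$.*

**Proof.** Take $g(S)=-\|S-R\|$ and $v=-\epsilon r/(1-\epsilon)$. For every $S$ we have
$$R_\epsilon=(1-\epsilon)S+\epsilon\Big(U+\frac{1-\epsilon}{\epsilon}(R-S)\Big).$$
If $g(S)>v$, the point in the large parentheses is within distance $r$ of $U$, and so is classical. Thus one copy of $S$ and shared randomness yield $R_\epsilon$. Now apply Corollary 3 to $R_\epsilon$. $\square$

Keeping one copy of $R_\epsilon$ gives error $\epsilon\|R-U\|$. So if $\mathcal F\not\to R$ and $\epsilon$ is small, unlimited copies reduce the error by at most the constant factor $\|R-U\|/r$.

**Corollary 5.** *Let $R$ be an object and $U$ an interior noise.*

*(a) If $0\le\delta<\epsilon<1$ and $R_\delta$ is not classical, then $\{R_\epsilon\}\not\to R_\delta$.*

*(b) If $R$ is not classical, then it lies on the boundary of the set of objects of its type that it generates. Hence some nonconstant affine function $g$ satisfies $g[\{R\}]=g(R)$.*

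**Proof.** (a) The object $R_\epsilon$ is a proper mixture of $R_\delta$ and $U$. Apply Theorem 4 to $R_\delta$ with $\mathcal F=\emptyset$.

(b) If $R$ were an interior point, then $\{R\}\to R'=R+t(R-U)$ for some $t>0$. But $R$ is a proper mixture of $R'$ and $U$. By Theorem 4, $R'$ would be classical, and then so would $R$. A supporting hyperplane at $R$ gives $g$. $\square$

**Remark.** The last assertion of Theorem 4 also holds when each party's register is depolarized independently with probability $\epsilon\in(0,1)$. The noisy state is then $(1-\epsilon^k)S+\epsilon^kU$ with $\{R\}\to S$. If this state and $\mathcal F$ yield $R$, they yield $S$, so $\mathcal F\to S$ by Theorem 4. Then $\mathcal F$ yields the noisy state, and therefore $R$. Some assumption on the noise is necessary. If an EPR pair on the levels $0,1$ of two qutrits is mixed with $|22\rangle\langle22|$, both parties can detect and discard the bad copies.

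Boxes that are not quantum are outside the scope of Lemma 1. For two parties we can replace that lemma by a theorem of Beigi and Gohari. For a bipartite no-signalling box $P$, let $\mu(P)$ be the largest classical maximal correlation of its output distributions $P(\cdot,\cdot|x,y)$. They prove [10] that if a wiring without shared randomness turns $P_1,\dots,P_n$ into $P$, then
$$\mu(P)\le\max_i\mu(P_i).\tag{2}$$

**Theorem 6.** *For $k=2$ and $\mathcal F=\emptyset$, Theorems 2 and 4 and Corollaries 3 and 5 remain true when the objects are all no-signalling boxes on finite alphabets and the protocols are wirings with shared randomness.*

**Proof.** Only Theorem 2 needs a new proof, since the other statements were deduced from it. For each type, let $\mathcal K_w$ be the closed convex hull of the boxes with $\mu\le w$. Then $\mathcal K_0$ consists of the local boxes and $\mathcal K_1$ of all boxes. By (2), and because outputs are affine in each resource, whatever is obtained from boxes in these sets lies again in $\mathcal K_w$.

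Let $w<w'$, $t=w/w'$ and $\mu(P)\le w'$. The box $tP+(1-t)P_AP_B$ has the same marginals $P_A,P_B$ as $P$, and its covariances are multiplied by $t$. So it has $\mu\le w$. The entries of $P-P_AP_B$ are covariances of indicator functions and have absolute value at most $w'$. Hence the new box differs from $P$ by at most $(1-t)w'=w'-w$ in each entry.

As $\mathcal K_w\subseteq\mathcal K_{w'}$, the function $f(w)=\max_{\mathcal K_w}g$ is therefore continuous on $[0,1]$. It runs from $g[\emptyset]$ to $\max g$. Take $w$ with $f(w)=v$, and let $S$ be a maximizer in $\mathcal K_w$. $\square$

Let us apply this to boxes with binary inputs and outputs. Call $(x,y,a,b)$ a *losing event* if $a\oplus b\ne xy$. There are eight of them, and
$$\operatorname{CHSH}(P)=4-2\sum_{\text{losing}}P(a,b|x,y).$$
The eight losing probabilities are affine coordinates on the eight-dimensional no-signalling space. Indeed, the PR box is the origin, and the eight deterministic boxes $L_1,\dots,L_8$ of value $2$ are the unit vectors. The local relabellings
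$$(x,y,a,b)\mapsto(x\oplus\alpha,\ y\oplus\beta,\ a\oplus\beta x\oplus\alpha\beta\oplus\gamma,\ b\oplus\alpha y\oplus\gamma),\qquad\alpha,\beta,\gamma\in\{0,1\},\tag{3}$$
form a group that permutes these coordinates transitively. Averaging over it turns any box of value $4\eta$ into the isotropic box $\mathrm{PR}_\eta=\eta\,\mathrm{PR}+(1-\eta)U$, as observed in [15].

**Corollary 7.** *For every $1/2\le\eta\le1$, no wiring with shared randomness of any number of copies of $\mathrm{PR}_\eta$ has CHSH value above $4\eta$.*

**Proof.** Every box of value above $4\eta$ yields $\mathrm{PR}_\eta$, by averaging over (3) and mixing with $U$. Local boxes have value at most $2\le4\eta$. Apply Corollary 3, in the form given by Theorem 6, with $g=\operatorname{CHSH}$ and $v=4\eta$. $\square$

For $\eta\le1/\sqrt2$ the box is quantum, so Corollary 3 applies directly and (2) is not needed.

## IV. A measure with explicit values

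Theorem 2 does not identify the objects that cannot be improved. In this section we construct a bipartite measure that identifies many of them. We follow the idea of minimizing over decompositions from [3], but we allow the terms of the decomposition to be unphysical.

A *signed state* is an operator $\tau$ on $\mathcal H_A\otimes\mathcal H_B$ whose partial traces $\tau_A,\tau_B$ are density matrices. It need not be positive or even hermitian. Put
$$V_A(X)=\operatorname{tr}(\tau_AXX^\dagger)-|\operatorname{tr}(\tau_AX)|^2,$$
and define $V_B$ in the same way. Let $\mu'(\tau)$ be the least $w\ge0$ such that, for all $X$ and $Y$,
$$\big|\operatorname{tr}(\tau\,X\otimes Y)-\operatorname{tr}(\tau_AX)\operatorname{tr}(\tau_BY)\big|\le w\sqrt{V_A(X)V_B(Y)} .\tag{4}$$
We set $\mu'(\tau)=\infty$ if there is no such $w$. This differs from the definition in [1] by having $Y$ in place of $Y^\dagger$ on the left. For a state $\rho$ define
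$$\nu(\rho)=\min\Big\{1,\ \inf\max_i\mu'(\tau_i)\Big\},$$
where the infimum is over finite convex decompositions $\rho=\sum_iq_i\tau_i$ into signed states.

**Lemma 8.** *(a) If $\mu'(\tau),\mu'(\tau')\le w\le1$, then $\mu'(\tau\otimes\tau')\le w$.*

*(b) Local channels do not increase $\mu'$.*

**Proof.** We adapt the arguments of [1].

(a) Equip the operators on $A$ with the semi-inner product $\operatorname{tr}(\tau_AXY^\dagger)$, and similarly on $B$. By (4), the bilinear form $\operatorname{tr}(\tau X\otimes Y)$ vanishes when either argument has seminorm zero. It therefore passes to the quotient Hilbert spaces. In orthonormal bases that begin with $I$, its matrix is $1\oplus M$, and (4) says exactly that $\|M\|_\infty\le w$. The matrix for $\tau\otimes\tau'$ is
$$(1\oplus M)\otimes(1\oplus M')=1\oplus M\oplus M'\oplus(M\otimes M').$$
Every block after the first has norm at most $w$.

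(b) Apply (4) to $\Lambda_A^*(X)$ and $\Lambda_B^*(Y)$, where $\Lambda_A,\Lambda_B$ are the channels. Their adjoints are unital and completely positive, so $\Lambda^*(X)\Lambda^*(X)^\dagger\le\Lambda^*(XX^\dagger)$. The variances that appear are thus at most those of $X$ and $Y$ in the output. $\square$

**Theorem 9.** *The measure $\nu$ has the following properties.*

*(a) It does not increase under local operations with shared randomness.*

*(b) $\nu(\rho\otimes\sigma)=\max\{\nu(\rho),\nu(\sigma)\}$.*

*(c) $\nu(\rho)=0$ if and only if $\rho$ is separable.*

**Proof.** For (a), the output is a finite mixture of outputs of local channels. Apply each of these channels to each term of a decomposition and use Lemma 8(b). In (b), the inequality "$\ge$" follows from (a). The other inequality is trivial when the maximum is $1$, and otherwise follows by tensoring decompositions and using Lemma 8(a).

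For (c), product states have $\mu'=0$. Conversely, suppose that all $\mu'(\tau_i)\le w$. Applying (4) to matrix units shows that $\rho$ is entrywise within $w$ of the separable state $\sum_iq_i\,\tau_{i,A}\otimes\tau_{i,B}$. The set of separable states is closed, which proves the claim. $\square$

Let $|\Phi_d\rangle=d^{-1/2}\sum_z|zz\rangle$.

**Theorem 10.** *Let $\tau$ be a signed state with $\mu'(\tau)\le w\le1$.*

*(a) If both registers have dimension $d$, then $\operatorname{Re}\langle\Phi_d|\tau|\Phi_d\rangle\le w+(1-w)/d$.*

*(b) For all hermitian contractions $A_0,A_1,B_0,B_1$,*
$$\operatorname{Re}\operatorname{tr}\tau\big[A_0\otimes(B_0+B_1)+A_1\otimes(B_0-B_1)\big]\le2\sqrt{1+w^2}.$$

*Consequently both bounds hold, with $w=\nu(\rho)$, for every state obtained from copies of $\rho$.*

**Proof.** (a) We have $|\Phi_d\rangle\langle\Phi_d|=d^{-2}\sum_WW\otimes\overline W$, where $W$ runs over the $d^2$ Weyl unitaries. Put $a_W=|\operatorname{tr}\tau_AW|$ and $b_W=|\operatorname{tr}\tau_B\overline W|$. By (4),
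$$\operatorname{Re}\operatorname{tr}(\tau\,W\otimes\overline W)\le a_Wb_W+w\sqrt{(1-a_W^2)(1-b_W^2)}\le w+(1-w)\frac{a_W^2+b_W^2}{2}.$$
Sum over $W$, using $\sum_Wa_W^2=d\operatorname{tr}\tau_A^2\le d$ and the same bound for $b_W$.

(b) By linearity we may assume that $B_0^2=B_1^2=I$. On hermitian operators use the real semi-inner product $\langle X,Y\rangle=\operatorname{Re}\operatorname{tr}(\tau_BXY)$. The operators $C_x=(B_0+(-1)^xB_1)/2$ are orthogonal and satisfy $\|C_0\|^2+\|C_1\|^2=1$. Write $\langle I,C_x\rangle=c_x\|C_x\|$, with $c_x=0$ if $\|C_x\|=0$. Bessel's inequality gives $c_0^2+c_1^2\le1$.

Put $a_x=\operatorname{tr}(\tau_AA_x)$. By (4) and the Cauchy–Schwarz inequality,
$$\operatorname{Re}\operatorname{tr}(\tau\,A_x\otimes C_x)\le\|C_x\|\Big(a_xc_x+w\sqrt{(1-a_x^2)(1-c_x^2)}\Big)\le\|C_x\|\sqrt{w^2+(1-w^2)c_x^2}.$$
One more use of Cauchy–Schwarz bounds the sum over $x$ by $\sqrt{2w^2+1-w^2}$. The expression in (b) is twice this sum.

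The last assertion follows from Theorem 9 by averaging over decompositions and taking limits. $\square$

**Example.** Consider the dephased pair
$$\sigma_w=w|\Phi_d\rangle\langle\Phi_d|+\frac{1-w}{d}\sum_z|zz\rangle\langle zz| .$$
It is the uniform mixture of the signed states
$$\tau_z=|zz\rangle\langle zz|+w\sum_{z'\ne z}|z'z'\rangle\langle zz| .\tag{5}$$
Both marginals of $\tau_z$ equal $|z\rangle\langle z|$, so $V_A(X)=\sum_{z'\ne z}|X_{zz'}|^2$. The left side of (4) is $w\,|\sum_{z'\ne z}X_{zz'}Y_{zz'}|$. Hence $\mu'(\tau_z)=w$. Since $\sigma_w$ attains the bound in Theorem 10(a), we get $\nu(\sigma_w)=w$.

Twirling $\sigma_w$ gives the isotropic state of the same fidelity $F\ge1/d$, which therefore has $\nu=(dF-1)/(d-1)$. Similarly, a Bell-diagonal state with largest weight $F\ge1/2$ is a mixture of three states locally equivalent to the two-qubit state $\sigma_{2F-1}$. So it has $\nu=2F-1$, its concurrence. In all these cases keeping one copy gives the best fidelity. For qubits this conclusion also follows from [4, 5].

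For $d=2$, one copy of $\sigma_w$ has CHSH value $2\sqrt{1+w^2}$ [16]. Theorem 10(b) shows that this is the exact optimum for collective measurements on any number of copies.

## V. Undistillable boxes

Call a box with binary inputs and outputs *undistillable* if no wiring with shared randomness of its copies has a larger CHSH value. The isotropic boxes form only a segment in an eight-dimensional space. Here we show that undistillability does not depend on their symmetry.

**Theorem 11.** *(a) For $1/2<\eta<1/\sqrt2$, all boxes in some neighbourhood of $\mathrm{PR}_\eta$ in the no-signalling space are undistillable.*

*(b) Among the no-signalling boxes of CHSH value $s>2$, the fraction that is undistillable, measured by seven-dimensional volume, tends to $1$ as $s$ decreases to $2$.*

**Proof.** Fix $0<w<1$ and put $N=\sqrt{1+w^2}$. Let $\tau=|00\rangle\langle00|+w|11\rangle\langle00|$, which has $\mu'(\tau)=w$ by the example. To a unit vector $\mathbf a\in\mathbb R^2$ associate the observable $A=\mathbf a^{(1)}\sigma_z+\mathbf a^{(2)}\sigma_x$, and similarly associate $B$ to $\mathbf b$. With $D=\operatorname{diag}(1,w)$,
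$$\operatorname{tr}(\tau_AA)=\mathbf a^{(1)},\qquad\operatorname{tr}(\tau_BB)=\mathbf b^{(1)},\qquad\operatorname{tr}(\tau\,A\otimes B)=\langle\mathbf a,D\mathbf b\rangle.$$
Two such observables for each party, with spectral projections $E^x_a$ and $F^y_b$, define a real no-signalling array $\operatorname{tr}(\tau\,E^x_a\otimes F^y_b)$. Its entries may be negative. Let $\mathcal B_w$ be the convex hull of these arrays. It is invariant under (3).

We first show that every box in $\mathcal B_w$ of value $2N$ is undistillable. It suffices to consider deterministic wirings in which all $n$ boxes are queried. Given her input $x$, Alice's string of outputs $a=(a_1,\dots,a_n)$ determines the inputs $x_i(x,a)$ that she used. The same holds for Bob. The pair of strings $(a,b)$ has probability
$$\prod_iP\big(a_i,b_i\,\big|\,x_i(x,a),\,y_i(y,b)\big).$$
Expand each factor as a mixture of the arrays above. The product becomes a mixture of expressions
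$$\operatorname{tr}\Big[\tau^{\otimes n}\ \bigotimes_iE^{x_i(x,a)}_{i,a_i}\otimes\bigotimes_iF^{y_i(y,b)}_{i,b_i}\Big],$$
with weights independent of $x,y,a,b$. For fixed $x$, Alice's operators are positive. They sum to $I$, as one sees by summing over her decision tree from the last query backwards. The same is true of Bob's operators. So Lemma 8(a) and Theorem 10(b) bound the value of the wiring by $2N$.

Next we find many points of $\mathcal B_w$ of value $2N$, using the choice of vectors from [16]. For an angle $\phi$ let
$$\mathbf e_0=(\cos\phi,\sin\phi),\qquad\mathbf e_1=(-\sin\phi,\cos\phi),\qquad n_x=|D\mathbf e_x|,$$
so that $n_0^2+n_1^2=N^2$. Let $P_{w,\phi}$ be the array given by the unit vectors
$$\mathbf a_x=D\mathbf e_x/n_x,\qquad\mathbf b_y=\big(n_0\mathbf e_0+(-1)^yn_1\mathbf e_1\big)/N .$$
Put $C_x=(B_0+(-1)^xB_1)/2$ and $h=\langle D\mathbf e_0,D\mathbf e_1\rangle=-(1-w^2)\cos\phi\sin\phi$. The array is determined by the following eight expectations:
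$$\begin{aligned}
\langle A_0C_0\rangle&=n_0^2/N, &\qquad \langle A_1C_1\rangle&=n_1^2/N,\\
\langle A_0\rangle&=\cos\phi/n_0, & \langle C_0\rangle&=n_0\cos\phi/N,\\
\langle A_1\rangle&=-\sin\phi/n_1, & \langle C_1\rangle&=-n_1\sin\phi/N,\\
\langle A_0C_1\rangle&=n_1h/(n_0N), & \langle A_1C_0\rangle&=n_0h/(n_1N).
\end{aligned}$$
The first row shows that $P_{w,\phi}$ has value $2N$ for every $\phi$.

(a) The functions $n_0,n_1$ are even under a sign change of $\cos\phi$ or of $\sin\phi$. So the four rows have four different pairs of parities. Within each row the ratio of the two functions is not constant, since $w<1$. Hence the eight functions of $\phi$ are linearly independent. There are therefore eight angles for which the points $P_{w,\phi}$ span a seven-dimensional simplex in the hyperplane $\operatorname{CHSH}=2N$.

Take the polytope spanned by these eight points and their images under (3). Its relative interior contains the centroid of the simplex and all images of that centroid. It thus contains their average, which is the isotropic box of value $2N$. Choose $w$ so that $2N=4\eta$. When $w$ varies with the eight angles fixed, the vertices move continuously through parallel hyperplanes, and $2N$ is strictly increasing in $w$. So these polytopes cover a neighbourhood of $\mathrm{PR}_\eta$. Every box in them is undistillable.

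(b) Take $\phi=\sqrt w$ and let $w\to0$. Then $n_0\to1$ and $n_1/\sqrt w\to1$. Therefore $\mathbf a_0,\mathbf b_0,\mathbf b_1\to(1,0)$ and $\mathbf a_1\to(-1,0)$. So $P_{w,\sqrt w}$ tends to one of the deterministic boxes $L_i$, and its eight images under (3) tend to $L_1,\dots,L_8$. Every box in the simplex spanned by these images is undistillable.

On the other hand, the coordinates of Section III show that the boxes of value $s=2N$ form the simplex with vertices $(N-1)\mathrm{PR}+(2-N)L_i$. The two simplices lie in the same hyperplane, and both converge to the nondegenerate simplex with vertices $L_1,\dots,L_8$. Hence the fraction of the second covered by the first tends to $1$. $\square$

## VI. Concluding remarks

We showed that local operations and shared randomness cannot undo white noise on any entangled state or nonlocal quantum box. The proof needs only a bound, independent of the number of copies, on how fast the output of a protocol changes with the noise. Signed decompositions then give exact bounds in the basic bipartite examples, and show that most weakly nonlocal binary boxes are undistillable.

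Our results do not cover communication. Theorem 4 fails under LOCC, where noisy EPR pairs can be purified [17]. For the same reason $\nu$, although it tensorizes and vanishes on separable states, is not the LOCC monotone asked for at the end of [1]. We also do not know how to compute $\nu$ for general states. For boxes beyond the quantum set we have treated two parties without additional resources, and we leave open whether either restriction can be removed.
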